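\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat Q}
\newcommand{\bp}{\mathbf p}
\allowdisplaybreaks

\begin{document}

\title{Extremal weights in Littlewood-Offord problems\\ for the Curie-Weiss models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the Littlewood-Offord theorems of Chang and Peng for Curie-Weiss spins $(\eps_i)_{1\le i\le n}$ can be extended. They show that $P(|\sum_i v_i\eps_i-x|<1)$ is maximized by weights of modulus one, both over $v_i\ge1$ and, for even $n$, over $|v_i|\ge1$. For fixed parameters and large odd $n$, we prove that the weights $\pm1$ remain optimal if the mean-field equation has one solution, and we construct better weights if it has three. When the magnetization is non-zero, we find the maximum up to $o(n^{-3/2})$. The answer depends on the arithmetic of the magnetization. We then prescribe the signs. The weights $\pm1$ are optimal for every $n$ and every sign pattern if $\beta\le\beta_c/2$, and without external field this range is sharp. For each limiting proportion $\alpha\in(1/2,1)$ of positive weights, we find the sharp leading constant in all phases. At low temperature without field, and for $\alpha$ near $1$, it is reached by making one weight of order $n$.
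\end{abstract}

\section{Introduction}

In this paper, we study which weights make a sum of Curie-Weiss spins most concentrated. The spins $\eps=(\eps_1,\ldots,\eps_n)$ have the law
\[
P(\eps=\sigma)=\frac1Z\exp\Big\{\frac{\theta}{2n}\Big(\sum_{i=1}^n\sigma_i\Big)^2+h\sum_{i=1}^n\sigma_i\Big\},\qquad\sigma\in\{-1,1\}^n,
\]
where $\theta=\beta/\beta_c>0$ and, without loss of generality, $h\ge0$. In the notation of \cite{CP}, $\theta=2d\beta$. For $a\ge b\ge0$ with $a+b=n$, put
\[
k=a-b,\qquad A=\sum_{i\le a}\eps_i,\qquad B=\sum_{i>a}\eps_i,\qquad S_k=A-B.
\]
We compare arbitrary weights with unit weights, that is,
\[
Q_{a,b}=\sup_{x\in\mathbb R}\ \sup_{\substack{v_1,\ldots,v_a\ge1\\ v_{a+1},\ldots,v_n\le-1}}P\Big(\Big|\sum_{i=1}^nv_i\eps_i-x\Big|<1\Big)
\qquad\text{with}\qquad U_{a,b}=\max_xP(S_k=x).
\]
Let $Q_n$ and $U_n$ be their maxima over $a+b=n$. Thus $Q_n$ is the supremum over all $|v_i|\ge1$, and $U_n$ is the supremum over $v_i=\pm1$. For odd $n$, let $P_n=P(S_1=-1)$.

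The phases are governed by the mean-field equation
\begin{equation}\label{eq:mf}
z=\tanh(\theta z+h).
\end{equation}
Its largest solution $m$ is the magnetization. It has one solution or three, except on a curve in the region $h>0$, the spinodal, where it has two. The names high temperature, critical and low temperature case refer to $h=0$ with $\theta<1$, $\theta=1$ and $\theta>1$. We write
\[
s=1-m^2,\qquad\gamma=\theta s,\qquad\tau=\frac{s\gamma}{1-\gamma},\qquad R_n=\sqrt{\frac2{\pi sn}}.
\]
We have $\gamma<1$ except in the critical case, where $\gamma=1$ and $\tau$ is not used.

For Rademacher variables, the problem goes back to Littlewood and Offord \cite{LO}, and Erd\H os \cite{Erd} proved that unit weights are extremal. For atoms of sums of independent biased signs, the same was proved by Singhal \cite{Sin} and, for even or large $n$, by Ju\v skevi\v cius and Kurauskas \cite{JK}. Singhal also discovered that for odd $n$ the best number of negative weights depends on whether the bias is rational. Chang and Peng \cite{CP} introduced the problem for the Curie-Weiss models. They proved that $Q_{n,0}=U_{n,0}$, that $Q_n=U_n=P(S_0=0)$ for even $n$, and that $Q_n\sim R_n$. For odd $n$, they used the lower bound $P_n$ and left the extremal weights and the term of order $n^{-3/2}$ undetermined. Chang \cite{Cha} later obtained the order $n^{-1/2}$ for general Ising models with bounded interactions. In all the exact results just mentioned, unit weights are optimal. We find where this stops being true.

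First, we treat odd $n$. The answer changes at the spinodal. In particular, a metastable state of exponentially small probability is enough to make unit weights suboptimal.

\begin{theorem}\label{thm:odd}
Fix $\theta>0$ and $h\ge0$. The following statements hold for all sufficiently large odd $n$.
\begin{enumerate}[(1)]
\item For $h=0$ and $\theta\le1$, we have $Q_n=U_n=P_n$.
\item If $h>0$ and \eqref{eq:mf} has one solution, then $Q_n=U_n$.
\item If \eqref{eq:mf} has three solutions, as it does in the low temperature case, then $Q_n>U_n$.
\end{enumerate}
\end{theorem}

To describe the size of $Q_n$, let $T$ have density proportional to $e^{n\varphi(t)}$, where $\varphi(t)=\ln\cosh t-(t-h)^2/(2\theta)$. Put $\mu=\tanh T$ and
\[
I_n(\mu)=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos^2\omega+\mu^2\sin^2\omega)^{n/2}\,\mathrm d\omega,\qquad\hQ_n=E\,I_n(\mu).
\]
This is the integral expanded in \cite[Corollary 5.4]{CP}, and it equals $Q_n$ for even $n$. For odd $n$, the loss is measured by
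\[
D_n=\min\big\{(x-km)^2+\tau k^2/n:\ k,x\text{ odd},\ 1\le k\le n\big\}.
\]

\begin{theorem}\label{thm:oddasy}
Fix $\theta,h$ with $m>0$. Let $D=q^{-2}$ if $m=p/q$ in lowest terms with $p+q$ odd, and let $D=0$ for all other $m$. As $n\to\infty$ through odd integers:
\begin{enumerate}[(1)]
\item We have $\displaystyle Q_n=\hQ_n\Big(1-\frac{D}{2sn}+o(n^{-1})\Big)$.
\item If $h>0$, or if $m$ is not a Liouville number, then $\displaystyle 1-\frac{Q_n}{\hQ_n}\sim\frac{D_n}{2sn}$.
\item In the low temperature case, unit weights give only $\displaystyle U_n=\hQ_n\Big(1-\frac{1+m^2}{2sn}+o(n^{-1})\Big)$.
\end{enumerate}
\end{theorem}

Secondly, we prescribe the signs. Here unit weights can fail at the leading order, and they begin to do so at half the critical inverse temperature.

\begin{theorem}\label{thm:half}
Let $\theta\le1/2$. Then $Q_{a,b}=U_{a,b}$ for all $a,b$ and $h$. If moreover $h=0$, then $Q_n=P_n$ for every odd $n$.
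\end{theorem}

For $1/2\le\alpha\le1$, define
\[
\Phi_0(\alpha)=\Big(1+\frac{\gamma(2\alpha-1)^2}{1-\gamma}\Big)^{-1/2},\qquad
\Phi(\alpha)=\begin{cases}\Phi_0(\alpha),&2\alpha\gamma<1,\\ \sqrt{1/\alpha-\gamma},&2\alpha\gamma\ge1,\end{cases}
\]
with $\Phi_0=0$ in the critical case.

\begin{theorem}\label{thm:signs}
Fix $\theta>0$ and $h\ge0$, and let $n\to\infty$ with $a/n\to\alpha\in(1/2,1)$.
\begin{enumerate}[(1)]
\item For $h>0$ or $\theta\le1$, we have $Q_{a,b}/R_n\to\Phi(\alpha)$ and $U_{a,b}/R_n\to\Phi_0(\alpha)$. The two limits differ exactly when $2\alpha\gamma>1$.
\item For $h=0$ and $\theta>1$, we have $U_{a,b}/R_n\to\Phi_0(\alpha)/2$ and
\[
\frac{Q_{a,b}}{R_n}\longrightarrow\max\Big\{\sqrt{\frac{1-\alpha}{\alpha}},\ \frac{1+m}2\,\Phi(\alpha)\Big\}.
\]
The first value is reached by the weights $1$ and $-a/b$. The second is reached by $n-1$ bounded weights together with one weight of order $n$.
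\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:signs} with $h=0$, the constant $1/2$ in the first statement of Theorem~\ref{thm:half} is best possible. By Theorem~\ref{thm:oddasy} and Lemma~\ref{lem:dio}, the gap $\hQ_n-Q_n$ for odd $n$ has order $n^{-3/2}$ if $m=1/2$, order $n^{-2}$ if $m=1/\sqrt2$, and order $n^{-5/2}$ if $m=1/3$. In Theorem~\ref{thm:odd}(3), the gain $Q_n-U_n$ has order $n^{-3/2}$ for $h=0$, and it is exponentially small for $h>0$ by \eqref{eq:Qupper}. We do not decide whether $Q_n=U_n$ on the spinodal itself.
\end{remark}

\begin{remark}
Theorem 1.4 of \cite{CP} also states that $Q_n\le Q_{n-1}$ for odd $n$. If $Q_{n-1}$ refers to the model with $n-1$ spins, this fails for $h=0$, any odd $n\ge3$ and large $\theta$. Indeed, the weights $1,\ldots,1,-(n-1)$ send both constant configurations to $0$, so $1-Q_n\le2^ne^{-2\theta(n-1)/n}$. On the other hand, no admissible interval captures two configurations differing in one spin, so $1-Q_{n-1}\ge2^{1-n}e^{-2\theta(n-2)/(n-1)}$. The argument in \cite{CP} uses the same mixing measure for both sizes. Their Proposition 4.1 and \eqref{eq:fourier} below give the substitute $Q_n\le\hQ_n$, so their asymptotic results are unaffected.
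\end{remark}

\emph{Organization of the paper}: Section~\ref{sec:fourier} estimates the law of $S_k$. Section~\ref{sec:chains} bounds $Q_{a,b}$ by an optimization over chains and shows where an optimal chain can leave a diagonal. Section~\ref{sec:odd} contains the proofs of Theorems~\ref{thm:odd} and \ref{thm:oddasy}, and Section~\ref{sec:signs} those of Theorems~\ref{thm:half} and \ref{thm:signs}. Positive constants $c,C$ are independent of $n$ and may change from line to line.

\section{Asymptotics for unit weights}\label{sec:fourier}

Let $M=A+B$. By the Hubbard-Stratonovich transformation, we may couple $T$ and $\eps$ with joint density
\begin{equation}\label{eq:HS}
2^{-n}\exp\{TM-n(T-h)^2/(2\theta)\}\Big/\int e^{n\varphi}.
\end{equation}
Given $T$, the spins are independent with mean $\mu$. We denote this product law by $P_\mu$. The critical points of $\varphi$ are $\theta z+h$, where $z$ solves \eqref{eq:mf}.

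Put $P^+=P(\,\cdot\mid T>0)$ in the low temperature case, and $P^+=P$ otherwise. For $h=0$, every linear form $S$ in the spins satisfies
\begin{equation}\label{eq:sym}
P(S\in\cdot\,)=\tfrac12P^+(S\in\cdot\,)+\tfrac12P^+(-S\in\cdot\,).
\end{equation}
We use three standard consequences of Laplace's method for the density of $T$. The required properties of $\varphi$ are in \cite[Section 2]{CP}.
\begin{enumerate}
\item[(L1)] For each $\delta>0$, $P^+(|\mu-m|>\delta)=O(e^{-cn})$. By Hoeffding's inequality, the same holds for $A/a$, and for $B/b$ if $\liminf b/n>0$.
\item[(L2)] Outside the critical case, $X=\sqrt n(\mu-m)$ converges under $P^+$ to $N(0,\tau)$ in total variation, and $P^+(|X|>y)\le Ce^{-cy^2}$.
\item[(L3)] In the critical case, $E\mu^2=O(n^{-1/2})$, and the density of $n^{1/4}\mu$ converges locally uniformly to the probability density proportional to $e^{-y^4/12}$.
\end{enumerate}
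Also, uniformly for $\mu$ in compact subsets of $(-1,1)$,
\begin{equation}\label{eq:In}
I_n(\mu)=\sqrt{\frac{2}{\pi(1-\mu^2)n}}\,\big(1+O(n^{-1})\big).
\end{equation}
In particular, $\hQ_n=E^+I_n(\mu)\sim R_n$.

We start from Fourier inversion, as Singhal \cite[Section 3.3]{Sin} does for a fixed bias. For $|\omega|<\pi/2$, write $\cos\omega+i\mu\sin\omega=re^{i\psi}$. Then $\psi=\arctan(\mu\tan\omega)=\mu\omega+O(|\omega|^3)$, uniformly in $\mu$. For $x\equiv n\pmod2$,
\begin{equation}\label{eq:fourier}
P_\mu(S_k=x)=\frac1\pi\int_{-\pi/2}^{\pi/2}r^n\cos(k\psi-x\omega)\,\mathrm d\omega.
\end{equation}
Let $\nu[\,\cdot\,]$ be the expectation under the probability measure on $(\mu,\omega)$ proportional to $r^n\,\mathrm d\omega\,P^+(\mathrm d\mu)$. Then
\begin{equation}\label{eq:nu}
P^+(S_k=x)=\hQ_n\,\nu[\cos(k\psi-x\omega)].
\end{equation}
Under $\nu$, the variable $Y=\sqrt n\,\omega$ converges to $N(0,1/s)$. Outside the critical case, $(X,Y)$ converges to $N(0,\tau)\otimes N(0,1/s)$. These limits hold in total variation by Scheff\'e's lemma. All moments converge too, by (L1), (L2) and the bound $r^n\le e^{-cn\omega^2}$ for $\mu$ near $m$. Since $|\psi|\le|\omega|$, in every phase we get
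\begin{equation}\label{eq:Pn}
P_n\ge\hQ_n(1-C/n).
\end{equation}

\begin{lemma}\label{lem:local}
Exclude the critical case. Put $\Delta=(x-km)^2+\tau k^2/n$ and $s_k=s+\tau k^2/n^2$. Uniformly in $0\le k\le n$ and $x\equiv k\equiv n\pmod 2$,
\begin{align}
P^+(S_k=x)/\hQ_n&=\sqrt{s/s_k}\,\exp\{-(x-km)^2/(2ns_k)\}+o(1),\label{eq:loc1}\\
P^+(S_k=x)/\hQ_n&=1-(1+o(1))\frac{\Delta}{2sn}+O(\Delta^2/n^2).\label{eq:loc2}
\end{align}
Consequently, for odd $n$,
\begin{equation}\label{eq:locmax}
\max_{k,x}P^+(S_k=x)=\hQ_n\Big(1-(1+o(1))\frac{D_n}{2sn}\Big),
\end{equation}
and the maximizing pairs satisfy $\Delta\sim D_n$.
\end{lemma}

\begin{proof}
Let $\xi=(km-x)/\sqrt n$ and $\kappa=k/n$, so that $\xi^2+\tau\kappa^2=\Delta/n$. The angle in \eqref{eq:nu} is
\[
\Theta=(\xi+\kappa X)Y+O(\kappa n^{-1/2}|Y|^3).
\]
Convergence in total variation and a Gaussian integration give \eqref{eq:loc1}. Convergence of moments gives $\nu[\Theta^2]=(1+o(1))\Delta/(sn)$ and $\nu[\Theta^4]=O(\Delta^2/n^2)$, hence \eqref{eq:loc2}. Finally, \eqref{eq:Pn} and \eqref{eq:loc1} with $P^+$ force $\Delta=o(n)$ for a maximizing pair; here we use $\max_xP^+(S_1=x)\ge P_n$. Since $D_n=O(1)$, the last assertions follow from \eqref{eq:loc2}.
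\end{proof}

\begin{lemma}\label{lem:zero}
Let $h=0$ and let $n$ be odd. Then $P(S_k=1)\le P_n$ for every $k$. For fixed $\theta$ and large $n$,
\[
U_n=P_n=\hQ_n\Big(1-\frac{1+m^2+o(1)}{2sn}\Big).
\]
\end{lemma}

\begin{proof}
For $0<\mu<1$ we have $\mathrm d\psi/\mathrm d\omega=\mu/r^2$, so \eqref{eq:fourier} gives
\[
P_\mu(|S_k|=1)=\frac4{\pi\mu}\int_0^{\pi/2}r^{n+2}\cos\omega\,\cos(k\psi)\,\mathrm d\psi.
\]
The factor $r^{n+2}\cos\omega$ decreases to $0$ as $\psi$ increases, and $\sin(k\psi)/k\le\sin\psi$. Integration by parts shows that $k=1$ gives the largest value. By symmetry, the first claim follows.

By \eqref{eq:sym} and \eqref{eq:nu}, $P(S_k=x)=\hQ_n\nu[\cos(k\psi)\cos(x\omega)]$. Taylor expansion gives the formula for $P_n$. For any $k$, we also get $P(S_k=x)\le\hQ_n(1-\frac12\nu[\sin^2x\omega])$. Now $\nu[\sin^2x\omega]\sim x^2/(sn)$ if $x=o(\sqrt n)$, and it stays away from $0$ if $|x|/\sqrt n$ does. So for $|x|\ge3$ the relative loss is at least $(9-o(1))/(2sn)$, and $P(S_k=x)<P_n$.
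\end{proof}

\section{Upper bounds for arbitrary weights}\label{sec:chains}

For $0\le i\le a$ and $0\le j\le b$, let $w(i,j)=P(A=2i-a,\,B=2j-b)$. We identify sets of pairs $(i,j)$ with events, and write
\[
u_1=2i/a-1,\qquad u_2=2j/b-1,\qquad z=2(i+j)/n-1.
\]
A \emph{chain} is a sequence of pairs that increases strictly in both coordinates. A step other than $(1,1)$ is a \emph{skip}. A chain without skips lies in a diagonal $\{S_k=x\}$. The next reduction is the one used for independent spins in \cite{Sin} and \cite[Section 4]{CP}.

\begin{lemma}\label{lem:chain}
Let the weights be as in the definition of $Q_{a,b}$. Under any exchangeable law, the probability of $|\sum v_i\eps_i-x|<1$ is at most the largest probability of a chain.
\end{lemma}

\begin{proof}
Order each of the two groups uniformly at random. Independently sample $(i,j)$, and give the spin $+1$ to the first $i$ sites of the first group and the first $j$ sites of the second. This produces the correct law. For fixed orders, the sum is $f(i)-g(j)$, where $f$ and $g$ have increments at least $2$. Hence the pairs with $|f(i)-g(j)-x|<1$ form a chain.
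\end{proof}

For independent spins, an exchange argument in those papers excludes all skips. With interaction, skips can be profitable, and we need to locate them. Put $\rho(i,j)=\ln\big(w(i+1,j)/w(i,j)\big)$. Then
\begin{equation}\label{eq:rho}
\tfrac12\rho(i,j)=\theta(z+1/n)+h-\artanh\frac{2i+1-a}{a+1},
\end{equation}
and therefore
\begin{equation}\label{eq:diff}
\rho(i,j)-\rho(i-1,j)=\frac{4\theta}n-c_a(i),\qquad\rho(i,j+1)-\rho(i,j)=\frac{4\theta}n,
\end{equation}
where, for $0<i<a$,
\begin{equation}\label{eq:ca}
c_a(i)=\ln\Big(1+\frac{4(a+1)}{a^2(1-u_1^2)}\Big)\ge2\ln(1+2/a).
\end{equation}

\begin{lemma}\label{lem:skip}
Let $\Gamma$ maximize $P(\Gamma)$ among the chains in a given rectangle. Every skip of $\Gamma$ jumps over a first coordinate $i_0$ with $c_a(i_0)\le8\theta/n$, or over a second coordinate $j_0$ with $c_b(j_0)\le8\theta/n$.
\end{lemma}

\begin{proof}
If both coordinates increased by at least $2$, we could insert a point. So, up to exchanging the coordinates, the skip goes from $(i,j)$ to $(i+l+1,j+1)$ with $l\ge1$. We may move the first point to $(i+1,j)$, or the second to $(i+l,j+1)$. Maximality gives $\rho(i,j)\le0\le\rho(i+l,j+1)$. By \eqref{eq:diff},
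\[
c_a(i+1)+\cdots+c_a(i+l)\le4\theta(l+1)/n\le8\theta l/n.\qedhere
\]
\end{proof}

Let $W_{a,b}$ be the maximum of $P^+(\Gamma)$ over all chains. By Lemma~\ref{lem:chain} and \eqref{eq:sym}, $Q_{a,b}\le W_{a,b}$.

\begin{lemma}\label{lem:W}
Let $a/n\to\alpha\in[1/2,1]$.
\begin{enumerate}[(1)]
\item If $2\alpha\gamma<1$, then $W_{a,b}\le\max_xP^+(S_k=x)+O(e^{-cn})$.
\item In all cases, $W_{a,b}\le(\Phi(\alpha)+o(1))R_n$.
\item In the critical case with $\alpha=1/2$, $W_{a,b}\le(\sqrt{b/a}+O(n^{-1/2}))R_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta>0$ small. By (L1), on subsets of the strip $|u_1-m|\le2\delta$, the measure $P^+$ agrees with $2P$ up to $O(e^{-cn})$ in the low temperature case. In the other cases it equals $P$.

(1) Let $\mathcal B$ be the rectangle $|u_1-m|\le2\delta$, $|u_2-m|\le2\delta$, where the second condition is dropped if $\alpha=1$. Then $P^+(\mathcal B^c)=O(e^{-cn})$. Since $4/(\alpha s)>8\theta$ and $b\le a$, \eqref{eq:ca} shows that $c_a,c_b>8\theta/n$ throughout $\mathcal B$ for small $\delta$ and large $n$. By Lemma~\ref{lem:skip}, the best chain in $\mathcal B$ lies in a diagonal.

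(2) For $2\alpha\gamma<1$, use (1) and \eqref{eq:loc1}. For the other case, suppose that $K\asymp1/n$ and that $c_a(i+l)-4\theta/n\le K$ for $|l|\le n^{3/5}$. For these $l$, \eqref{eq:diff} gives
\[
\tfrac12\big(w(i+l,j)+w(i-l,j)\big)\ge\sqrt{w(i+l,j)w(i-l,j)}\ge w(i,j)e^{-Kl^2/2}.
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:curv}
w(i,j)\le\big(1+O(n^{-1/2})\big)\sqrt{\frac K{2\pi}}\sum_{|l|\le n^{3/5}}w(i+l,j).
\end{equation}
Given $\eta>0$, for small $\delta$ we can use $K=\frac4{sn}(1/\alpha-\gamma+\eta)$ whenever $|u_1-m|\le\delta$. A chain uses each $j$ at most once. Summing \eqref{eq:curv} along it gives $W_{a,b}\le(\sqrt{1/\alpha-\gamma+\eta}+o(1))R_n$. Now let $\eta\to0$.

(3) For $|u_1|\le1/2$, use \eqref{eq:curv} with the smallest admissible $K$, which is of order $1/n$. For every $|l|\le n^{3/5}$ it satisfies
\[
K\le\frac4n\Big(\frac ba+C\big(u_1+2l/a\big)^2+Cn^{-4/5}\Big).
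\]
Summing along the chain gives
\[
W_{a,b}\le\big(1+O(n^{-1/2})\big)R_n\,E\sqrt{b/a+C(A/a)^2+Cn^{-4/5}}+O(e^{-cn}).
\]
We conclude by Jensen's inequality and $E(A/a)^2\le E\mu^2+1/a=O(n^{-1/2})$.
\end{proof}

\section{Littlewood-Offord problems for odd $n$}\label{sec:odd}

In this section $n$ is odd. We have $\Phi(\alpha)<1$ for every $\alpha>1/2$. So \eqref{eq:Pn} and Lemma~\ref{lem:W}(2), applied along subsequences, show that
\begin{equation}\label{eq:bal}
a/n\to1/2\quad\text{for the pairs $(a,b)$ maximizing $W_{a,b}$.}
\end{equation}
We also need the behaviour of $D_n$.

\begin{lemma}\label{lem:dio}
Let $m>0$. Then $D=\inf(x-km)^2\le1/4$, the infimum being over odd $x$ and odd $k\ge1$, and $D_n\to D$. If $m$ is not a Liouville number, then $D_n-D=O(n^{-c})$. Moreover, $D_n\asymp n^{-1/2}$ if $m$ is badly approximable, and $D_n\asymp n^{-1}$ if $m$ is a ratio of odd integers.
\end{lemma}

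\begin{proof}
Clearly $D_n$ tends to the infimum, and $D_n\ge\tau/n$. Let $m=p/q$ in lowest terms, so $q\ge2$. If $p,q$ are odd, take $(x,k)=(p,q)$. If $p+q$ is odd, then $xq-kp$ ranges over all odd integers. In both cases the infimum is $D$ and is attained, so $D_n=D+O(1/n)$.

Let $m$ be irrational, with consecutive convergents $p'/q'$ and $p/q$, where $q'<q$. Since $pq'-p'q=\pm1$, one of $(p',q')$, $(p,q)$, $(p+p',q+q')$ has two odd entries. This pair $(x,k)$ has $|x-km|<1/q$ and $k\le2q$. Hence
\[
D_n\le q^{-2}+4\tau q^2/n\qquad\text{if }2q\le n.
\]
Take the largest denominator $q\le n^{1/4}$. It tends to infinity. It is at least $n^c$ for large $n$ if $m$ is not Liouville, and at least $cn^{1/4}$ if $m$ is badly approximable. In the last case, $|x-km|\ge c/k$ gives the matching lower bound.
\end{proof}

In particular, every sequence of odd pairs $(k,x)$ with $\Delta\sim D_n$ satisfies
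\begin{equation}\label{eq:kx}
k=o(\sqrt n),\qquad|x-km|\le\tfrac12+o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:odd}}

For (1) and (2), we have $P^+=P$. Choose $(a,b)$ and a chain $\Gamma$ with the largest possible $P(\Gamma)$. By Lemmas~\ref{lem:chain} and \ref{lem:zero}, it is enough to prove that $\Gamma$ has no skip.

\subsubsection{High temperature case}

By \eqref{eq:bal} and \eqref{eq:ca}, $c_a,c_b\ge(8-o(1))/n>8\theta/n$ everywhere. So Lemma~\ref{lem:skip} excludes skips.

\subsubsection{Critical case}

Here the local test is not sufficient, and we estimate the cost of a skip. By \eqref{eq:Pn}, \eqref{eq:In} and Lemma~\ref{lem:W}(3), we have $k=O(\sqrt n)$. Suppose that $\Gamma$ misses a first coordinate $i_0$ with $c_a(i_0)\le8/n$. The second coordinate is treated in the same way. By \eqref{eq:ca}, $u_0=2i_0/a-1$ is $O(n^{-1/4})$.

Let $f_\mu$ and $g_\mu$ be the binomial laws of $i$ and $j$ under $P_\mu$. By \eqref{eq:fourier}, $\sum f_\mu^2=I_{2a}(\mu)$ and $\sum g_\mu^2=I_{2b}(\mu)$. For $|\mu|\le1/2$, the Cauchy-Schwarz inequality, \eqref{eq:In} and $4ab=n^2-O(n)$ give
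\[
P_\mu(\Gamma)\le\sqrt{\big(I_{2a}(\mu)-f_\mu(i_0)^2\big)I_{2b}(\mu)}\le I_n(\mu)+O(n^{-3/2})-\tfrac13f_\mu(i_0)^2.
\]
If $|\mu-u_0|\le n^{-1/2}$, then $f_\mu(i_0)^2\ge c/n$. By (L3), this event has probability at least $cn^{-1/4}$. Hence
\[
P(\Gamma)\le\hQ_n+O(n^{-3/2})-cn^{-5/4}.
\]
This contradicts $P(\Gamma)\ge P_n\ge\hQ_n-O(n^{-3/2})$. Thus (1) holds.

\subsubsection{With non-zero external field and one solution}

Since $\gamma<1$ and $a/n\to1/2$, Lemma~\ref{lem:skip} gives $\delta>0$ such that no skip of $\Gamma$ has both ends in
\[
\mathcal B=\{|u_1-m|\le2\delta,\ |u_2-m|\le2\delta\}.
\]
By (L1), $\Gamma$ contains a point $\bp_0$ with $u_1,u_2=m+o(1)$. On the diagonal through $\bp_0$, we have $u_1,u_2=z+o(1)$ uniformly.

Let $\bp\ge\bp_0$ be on this diagonal, and let $\bp'\ge\bp$ with $\bp'\ne\bp$, in the coordinatewise order. We claim that, for large $n$, $w(\bp')<w(\bp)$ in each of the following situations:
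\begin{enumerate}[(a)]
\item $z(\bp')\ge z(\bp)+\eta$, where $\eta>0$ is any fixed number;
\item $z(\bp)\ge m+\delta$.
\end{enumerate}
Let $F(z)=H(z)+\theta z^2/2+hz$, where $H(z)$ is the entropy of a sign with mean $z$. By Stirling's formula and the concavity of $H$, we have $n^{-1}\ln(Zw)\le F(z)+o(1)$ uniformly, with equality on our diagonal. Since $F$ is strictly decreasing on $[m,1]$, (a) follows. Next, $\tanh(\theta z+h)-z\le-c$ on $[m+\delta,1]$. So in situation (b), \eqref{eq:rho} and its analogue for $j$ show that $w$ is strictly decreasing in both coordinates on $\{\bp'\ge\bp:z(\bp')\le z(\bp)+\eta\}$, for a small fixed $\eta$. Together with (a), this gives (b).

Suppose that the first skip after $\bp_0$ goes from $\bp-(1,1)$ to $\bp'$. If $z(\bp)<m+\delta$, then $\bp'\notin\mathcal B$, so $z(\bp')\ge z(\bp)+\delta/3$. By (a), replacing $\bp'$ with $\bp$ improves $\Gamma$. If $z(\bp)\ge m+\delta$, note that the $l$-th point of $\Gamma$ after $\bp'$ is at least $\bp+(l,l)$. By (b), replacing it with $\bp+(l,l)$ for all $l\ge0$ improves $\Gamma$. Both conclusions are impossible.

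Since $m$ is the only solution of \eqref{eq:mf}, $F$ is strictly increasing on $[-1,m]$, and $\tanh(\theta z+h)-z\ge c$ on $[-1,m-\delta]$. So the same argument, with the order reversed, excludes skips before $\bp_0$. Thus (2) holds.

\subsubsection{Three solutions}

We place one skip at the top of the free energy barrier. Let $z_1<z_2<m$ be the solutions, and put $t_i=\theta z_i+h$. Then $z_1<z_2\le0$ by \cite[Lemma 2.2]{CP}. Since $\varphi''$ has at most two zeros, the three zeros of $\varphi'$ are simple. Thus $t_1$ is the unique, non-degenerate maximum of $\varphi$ on $(-\infty,t_2]$. Put $P^-=P(\,\cdot\mid T<t_2)$, and define $\nu^-$ from $P^-$ as $\nu$ was defined from $P^+$. The limits for $(X,Y)$ in Section~\ref{sec:fourier} hold for $\nu^-$, with $z_1$ in place of $m$.

Choose $(k,x)$ with $U_n=P(S_k=x)$. We may assume that
\[
1\le x\le k+1,\qquad k=o(\sqrt n).
\]
Indeed, for $h=0$ we can take $k=x=1$ by Lemma~\ref{lem:zero}. For $h>0$, use Lemma~\ref{lem:local}, \eqref{eq:kx} and the fact that $x$ is odd.

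Let $B_0\in\mathbb Z+\frac12$ satisfy $|B_0-z_2b|\le1$, and let $\eta=1/(4n)$. Give the weight $1$ to the first group and $-(1+\eta)$ to the second. The sum $S_k-\eta B$ lies in $(x-2-\eta B_0,\,x-\eta B_0)$ exactly on the event
\[
\{S_k=x,\ B>B_0\}\cup\{S_k=x-2,\ B<B_0\}.
\]
Hence
\begin{equation}\label{eq:gain}
Q_n-U_n\ge P(S_k=x-2,\,B<B_0)-P(S_k=x,\,B<B_0).
\end{equation}

We first replace $\{B<B_0\}$ by $\{T<t_2\}$. If $S_k\in\{x-2,x\}$, then $M-nz_2=2(B-B_0)+O(k)$. If in addition exactly one of the two events occurs, then $(T-t_2)(M-nz_2)\le Ck|T-t_2|$. The exponent in \eqref{eq:HS} equals
\[
t_2M-\frac{n(t_2-h)^2}{2\theta}+(T-t_2)(M-nz_2)-\frac{n(T-t_2)^2}{2\theta}.
\]
Summing over the spins and integrating over $T$, we see that the replacement changes \eqref{eq:gain} by at most $Ce^{n\varphi(t_2)}/\int e^{n\varphi}$. Since $\varphi(t_2)<\varphi(t_1)$, it follows that
\begin{equation}\label{eq:gain2}
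\frac{Q_n-U_n}{P(T<t_2)}\ge P^-(S_k=x-2)-P^-(S_k=x)-O(e^{-cn}).
\end{equation}
By \eqref{eq:fourier}, the difference of the two probabilities is
\[
2E^-[I_n(\mu)]\;\nu^-\big[\sin\big((x-1)\omega-k\psi\big)\sin\omega\big].
\]
Put $y=x-1-kz_1$, so that $k|z_1|\le y\le2k=o(\sqrt n)$. Then
\[
(x-1)\omega-k\psi=\frac y{\sqrt n}\Big(Y+O\big(n^{-1/2}|XY|+n^{-1}|Y|^3\big)\Big).
\]
So the $\nu^-$-expectation is $(1+o(1))y/((1-z_1^2)n)$. The right side of \eqref{eq:gain2} is therefore at least $cn^{-3/2}$ for large $n$. Thus (3) holds. \qed

\subsection{Proof of Theorem~\ref{thm:oddasy}}

By \eqref{eq:bal} and Lemma~\ref{lem:W}(1),
\begin{equation}\label{eq:Qupper}
Q_n\le\max_{k,x}P^+(S_k=x)+O(e^{-cn}).
\end{equation}
Since $D_n\ge\tau/n$, \eqref{eq:locmax} and Lemma~\ref{lem:dio} give the upper bounds on $Q_n$ in (1) and (2). For $h>0$, the maximum in \eqref{eq:Qupper} is $U_n\le Q_n$, which gives the lower bounds too. Part (3) is in Lemma~\ref{lem:zero}.

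It remains to construct weights in the low temperature case. The two phases prefer the opposite targets $x$ and $-x$. We reach both with
\begin{equation}\label{eq:circ}
S^\circ=A-\frac abB=S_k-\frac{kB}{b}.
\end{equation}
Let $k=o(\sqrt n)$ and $|x-km|\le2/3$. If $S_k=x$ and $|B/b-m|<1/(3k)$, then $|S^\circ|<1$. By (L2) and Hoeffding's inequality, $P^+(|B/b-m|\ge1/(3k))\le Ce^{-cn/k^2}$. Given $B$ and a value of $\mu$ near $m$, the event $S_k=x$ has probability $O(n^{-1/2})$. So \eqref{eq:sym} and (L1) give
\[
Q_n\ge P^+(|S^\circ|<1)\ge P^+(S_k=x)-Cn^{-1/2}e^{-cn/k^2}.
\]
For (1), take a fixed pair with $(x-km)^2$ arbitrarily close to $D$, and apply \eqref{eq:loc2}. For (2), take a pair attaining $D_n$. It is admissible by \eqref{eq:kx}. Moreover $\tau k^2/n\le D_n-D=O(n^{-c})$, so the error is smaller than every power of $n$, and \eqref{eq:loc2} applies again. \qed

\section{Littlewood-Offord problems with prescribed signs}\label{sec:signs}

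\subsection{Proof of Theorem~\ref{thm:half}}

If $b=0$, a chain has at most one point. If $b\ge1$, then $a\le n-1$, and \eqref{eq:ca} gives
\begin{equation}\label{eq:strict}
c_a,\ c_b\ge2\ln\frac{n+1}{n-1}>\frac4n\ge\frac{8\theta}n.
\end{equation}
By Lemmas~\ref{lem:chain} and \ref{lem:skip}, $Q_{a,b}=U_{a,b}$.

Now let $h=0$ and let $n$ be odd. Since $M^2=2A^2+2B^2-S_k^2$, the law of $S_k$ is proportional to $e^{-\theta x^2/(2n)}$ times the convolution of the sequences
\[
\binom aie^{\theta(2i-a)^2/n}\qquad\text{and}\qquad\binom bje^{\theta(2j-b)^2/n},
\]
placed at the points $2i-a$ and $2j-b$. For $b\ge1$, both are log-concave by \eqref{eq:strict}, and convolution preserves log-concavity \cite{Men}. For $b=0$, the law of $S_k$ is log-concave directly by \eqref{eq:diff} and \eqref{eq:ca}. Being symmetric and log-concave on the odd integers, this law has a mode at $1$. Lemma~\ref{lem:zero} now gives $U_n=P_n$. \qed

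\subsection{Proof of Theorem~\ref{thm:signs}}

We write $\Phi=\Phi(\alpha)$. In upper bounds we restrict $\mu$ to a compact subinterval of $(-1,1)$ with $\pm m$ in its interior. By (L1), this costs $O(e^{-cn})$.

For a set $J$ of indices, put $S_J=\sum_{i\in J}v_i\eps_i$. The Kolmogorov-Rogozin inequality \cite{Ess}, applied to these variables, states that for all $\lambda>0$,
\begin{equation}\label{eq:KR}
\sup_yP_\mu(|S_J-y|\le\lambda)\le C\Big(\sum_{i\in J}\min\{1,v_i^2/\lambda^2\}\Big)^{-1/2}.
\end{equation}
It has the following consequence. If $|J|\ge n/3$, $\ell\ge1$ and $\sum_{i\in J}v_i^2=O(\ell^2)$, then
\begin{equation}\label{eq:NU}
P_\mu(|S_J-y|<1)\le\frac{Cn^{-1/2}}{1+(y-E_\mu S_J)^2/\ell^2}.
\end{equation}
For $|y-E_\mu S_J|\le2\ell$, this is \eqref{eq:KR}. Otherwise, split $J$ into two halves. One half must deviate from its mean by at least $|y-E_\mu S_J|/4$. Apply Chebyshev's inequality to that half and \eqref{eq:KR} to the other.

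\subsubsection{Unit weights and lower bounds}

Outside the critical case, the limits of $U_{a,b}/R_n$ follow from \eqref{eq:loc1} and \eqref{eq:sym}. The factor $1/2$ at low temperature appears because $km/\sqrt n\to\infty$. In the critical case, \eqref{eq:NU} with $\ell=\sqrt n$ and (L3) give $U_{a,b}=o(R_n)$.

For the lower bounds on $Q_{a,b}$, we use averaging. Suppose that $(S-y_n)/\sqrt n$ converges in law to $N(0,sV)$. Average $P(|S-y|<1)$ over $|y-y_n|\le\eta\sqrt n$, and let $\eta\to0$ slowly. This gives some $y=y_n+o(\sqrt n)$ with
\begin{equation}\label{eq:avg}
P(|S-y|<1)\ge(V^{-1/2}-o(1))R_n.
\end{equation}

The sum $S^\circ$ in \eqref{eq:circ} has mean zero under every $P_\mu$. So in every phase, \eqref{eq:avg} applies to it with $V=\alpha/(1-\alpha)$. This gives the lower bound $\sqrt{(1-\alpha)/\alpha}$, which equals $\Phi$ in the critical case.

Outside the critical case, consider $A-\lambda B$ with $\lambda\ge1$. By (L2) and the central limit theorem given $\mu$, \eqref{eq:avg} applies under $P^+$, with $y_n=m(a-\lambda b)$ and
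\[
V(\lambda)=\alpha+(1-\alpha)\lambda^2+\frac\gamma{1-\gamma}\big(\alpha-(1-\alpha)\lambda\big)^2.
\]
This strictly convex function is minimized on $[1,\infty)$ at $\lambda_*=\max\{1,\alpha\gamma/(1-\alpha\gamma)\}$. We have $V(\lambda_*)=\Phi^{-2}$ and $V(1)=\Phi_0(\alpha)^{-2}$, and $\lambda_*>1$ exactly when $2\alpha\gamma>1$. Together with Lemma~\ref{lem:W}(2), this proves (1).

In the low temperature case, let $S'$ be $A-\lambda_*B$ with the last spin omitted. It has the same Gaussian limit under $P^+(\,\cdot\mid\eps_n=1)$. Choose $y$ by \eqref{eq:avg} for this law. Since $\lambda_*<\alpha/(1-\alpha)$, the number $y$ is positive and of order $n$. Set $v_n=-y$. By \eqref{eq:sym},
\[
P(|S'-y\eps_n|<1)\ge P^+(\eps_n=1,\ |S'-y|<1)\ge\Big(\frac{1+m}2\Phi-o(1)\Big)R_n.
\]

\subsubsection{Upper bound in the low temperature case}

We must show that no weights do better than these two examples. Take admissible sums $S=\sum v_i\eps_i$ and centres $x$ such that $P(|S-x|<1)/R_n\to L>0$ along a subsequence. We pass to further subsequences freely.

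Let $J$ index the $\lfloor n/2\rfloor$ weights of smallest modulus, and put $\ell=\sqrt n\max_{i\in J}|v_i|$. Condition on $S_{J^c}$ and apply \eqref{eq:NU}. Then divide the range of $S_{J^c}$ into intervals of length $\ell$ and apply \eqref{eq:KR}. We get
\[
P_\mu(|S-x|<1)\le Cn^{-1/2}\Big(\sum_{i\notin J}\min\{1,v_i^2/\ell^2\}\Big)^{-1/2}.
\]
Since $L>0$, the last sum is bounded. Hence, along a subsequence, there is a set $G$ of fixed size such that
\[
|v_i|/\ell\to\infty\quad(i\in G),\qquad\sum_{i\notin G}v_i^2=O(\ell^2).
\]
Put $\Sigma=\sum_{i\notin G}v_i=O(\ell\sqrt n)$. By (L2), $(\mu-m)\Sigma/\ell$ is tight under $P^+$. So \eqref{eq:NU} gives
\begin{equation}\label{eq:far}
P^+(|S_{G^c}-y|<1)=o(R_n)\qquad\text{whenever }|y-m\Sigma|/\ell\to\infty.
\end{equation}
We also have
\begin{equation}\label{eq:near}
\sup_yP^+(|S_{G^c}-y|<1)\le(\Phi+o(1))R_n.
\end{equation}
Indeed, Lemmas~\ref{lem:chain} and \ref{lem:W}(2) give this for the model with $n-|G|$ spins. The laws of $\mu$ in the two models are $o(1)$ apart in total variation by (L2), and the probability given $\mu$ is $O(n^{-1/2})$ by \eqref{eq:KR}.

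\medskip\noindent
Case 1. $G\ne\emptyset$. For $\sigma\in\{-1,1\}^G$, put $y_\sigma=x-\sum_{i\in G}v_i\sigma_i$. By (L1) and \eqref{eq:KR},
\[
P^+(|S-x|<1)=\sum_\sigma\Big(\prod_{i\in G}\frac{1+m\sigma_i}2\Big)P^+(|S_{G^c}-y_\sigma|<1)+o(R_n).
\]
Fix $g\in G$, and pair the configurations that differ only at $g$. One member of each pair has $|y_\sigma-m\Sigma|\ge|v_g|$, so it is negligible by \eqref{eq:far}. Apply \eqref{eq:near} to the other. The same argument works for $-x$, so \eqref{eq:sym} gives $L\le\frac{1+m}2\Phi$.

\medskip\noindent
Case 2. $G=\emptyset$ and $|\Sigma|/\ell\to\infty$. One of $x,-x$ is at distance at least $m|\Sigma|$ from $m\Sigma$. By \eqref{eq:sym}, \eqref{eq:far} and \eqref{eq:near}, $L\le\Phi/2$.

\medskip\noindent
Case 3. $G=\emptyset$ and $\Sigma=O(\ell)$. We work under $P_\mu$, with estimates uniform in $\mu$, and use pivotal spins as in the Margulis-Russo formula. Let $\chi$ be the indicator of $S\ge x+1$. For $i\le a$, let $\pi_i$ be the probability that flipping $\eps_i$ changes $\chi$. Since $v_i\ge1$,
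\[
P_\mu(|S-x|<1,\ \eps_i=-1)\le\frac{1-\mu}2\pi_i,\qquad\Cov_\mu(\chi,\eps_i)=\frac{1-\mu^2}2\pi_i.
\]
Except with probability $o(1/n)$, at least $\frac{1-\mu}2a-n^{2/3}$ of the first $a$ spins are negative. Summing over $i\le a$, we obtain
\begin{equation}\label{eq:russo}
P_\mu(|S-x|<1)\le\frac{2+o(1)}{(1-\mu^2)a}\Cov_\mu(\chi,A)+o(1/n).
\end{equation}

We claim that $\Cov_\mu(\chi,M)=o(\sqrt n)$. Fix $\eta>0$. Choose a smooth $f:\mathbb R\to[0,1]$ with $|f'|,|f''|\le C_\eta$ that agrees with the indicator of $[(x+1)/\ell,\infty)$ outside an interval of length $\eta$. At least $n/2$ weights have modulus at least $\ell/\sqrt n$. So \eqref{eq:KR} gives $E_\mu(\chi-f(S/\ell))^2\le C\eta$ for large $n$. By Taylor's formula,
\[
\Cov_\mu(f(S/\ell),\eps_i)=(1-\mu^2)\frac{v_i}\ell E_\mu f'(S/\ell)+O(C_\eta v_i^2/\ell^2).
\]
The sum of these terms over all $i$ is $O(C_\eta)$, because $\Sigma=O(\ell)$. By the Cauchy-Schwarz inequality, $|\Cov_\mu(\chi,M)|\le C\sqrt{\eta n}+O(C_\eta)$. This proves the claim.

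Finally, $A=\frac anM+\frac bnS^\circ$. Under $P_\mu$, the sum $S^\circ$ has mean zero and variance $(1-\mu^2)an/b$. By the central limit theorem,
\[
\Cov_\mu(\chi,S^\circ)\le E_\mu\max\{S^\circ,0\}\sim\sqrt{\frac{(1-\mu^2)an}{2\pi b}}.
\]
Substituting in \eqref{eq:russo}, we find
\[
P_\mu(|S-x|<1)\le(1+o(1))\sqrt{\frac ba}\sqrt{\frac2{\pi(1-\mu^2)n}}.
\]
Averaging over $\mu$ gives $L\le\sqrt{(1-\alpha)/\alpha}$.

The three cases together prove (2). \qed

\begin{thebibliography}{Men69}

\bibitem[Cha24]{Cha}
Y.~Chang, \emph{Littlewood-Offord problems for Ising models}, arXiv:2408.05720 (2024).

\bibitem[CP24]{CP}
Y.~Chang and X.~Peng, \emph{Littlewood-Offord problems for the Curie-Weiss models}, arXiv:2408.00127 (2024).

\bibitem[Erd45]{Erd}
P.~Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem[Ess66]{Ess}
C.~G. Esseen, \emph{On the Kolmogorov-Rogozin inequality for the concentration function}, Z. Wahrsch. Verw. Gebiete \textbf{5} (1966), 210--216.

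\bibitem[JK21]{JK}
T.~Ju\v skevi\v cius and V.~Kurauskas, \emph{On the Littlewood-Offord problem for arbitrary distributions}, Random Structures Algorithms \textbf{58} (2021), 370--380.

\bibitem[LO43]{LO}
J.~E. Littlewood and A.~C. Offord, \emph{On the number of real roots of a random algebraic equation. III}, Rec. Math. [Mat. Sbornik] N.S. \textbf{12} (1943), 277--286.

\bibitem[Men69]{Men}
K.~V. Menon, \emph{On the convolution of logarithmically concave sequences}, Proc. Amer. Math. Soc. \textbf{23} (1969), 439--441.

\bibitem[Sin22]{Sin}
M.~Singhal, \emph{Erd\H os-Littlewood-Offord problem with arbitrary probabilities}, Discrete Math. \textbf{345} (2022), Paper No. 113005.

\end{thebibliography}

\end{document}
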